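\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\children}{{\rm ch}}
\newcommand{\Opt}{{\rm Opt}}

\begin{document}

\title{On exceptional primes in $p$-adic classification}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bradley showed that the vertex ranking behind his $p$-adic split-LBG method is
the same for all but finitely many primes. The worst case is determined
exactly: for $n$ data, the exceptions lie among the primes $p\le n-3$, and all
of these can occur together. Sharp bounds are also obtained for global minima
of the energy, namely $p\le(n-k-1)/2$ for $k\ge2$ centers and $p\le(n-3)/2$ for
one center. As $p$ varies, there are in the worst case $(1+o(1))n/\log n$
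rankings and $\Theta((n/\log n)^{2/3})$ systems of optimal centers, and
$(2+o(1))\sqrt{n/\log n}$ points are needed to provide a cluster with a center
for every prime.
\end{abstract}

\maketitle

\section{Introduction}

A dendrogram can be encoded by $p$-adic numbers for any prime $p$, provided
that unramified extensions of $\mathbb{Q}_p$ are admitted \cite{Brad-TCJ}. The
prime is thus chosen by the analyst, and one would like to know how much of a
subsequent classification is due to this choice.

In \cite{Brad-class}, Bradley adapted the split-LBG method \cite{LBG1980} to
$p$-adic data. His algorithm ranks the vertices of the dendrogram by the energy
saved in splitting them, and ends in a local minimum. His main theorem
\cite[Thm.~5.2]{Brad-class} says that this ranking is the same for all but
finitely many primes. The proof is a passage to the limit, and gives no bound
for the size or the number of the exceptions.

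Global minima are well understood when the metric is fixed. The $k$-median
problem in an ultrametric space can be solved by dynamic programming
\cite{MN}, and greedy methods solve it for all $k$ at once \cite{CLNSS,DWJBPA}.
In \cite{BMP}, $p$-adic regression is considered for large primes, but there
the data are fixed rational numbers, so that the dendrogram changes with $p$.
We know of no earlier quantitative form of Bradley's theorem.

\medskip
The aim of this article is to find the exact extent of the dependence on $p$,
both for rankings and for global minima. A bound linear in the number $n$ of
data follows from an elementary estimate for zeros of polynomials. Sharp
bounds, and the number of different outcomes, require the tree structure.

For rankings, every exceptional prime is at most $n-3$, and at most $n-4$ if
the dendrogram is binary. Both bounds are attained, and in the binary case all
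primes up to the bound can have pairwise different rankings
(Theorem~\ref{thm-rank}). Moreover, every finite set of primes is the
exceptional set of some dendrogram (Theorem~\ref{thm-any}).

For the sets of $k$ centers of globally minimal energy, the exceptional primes
are at most $(n-1-\max\{k,2\})/2$, and this is sharp for all $n$ and $k$
(Theorem~\ref{thm-opt}). For globally optimal verticial clusterings the sharp
bound is $n-3$ (Theorem~\ref{thm-vert}). The case $k=1$ corrects
\cite[Thm.~5.4]{Brad-class}, according to which centers would not depend on $p$
at all. In fact, a cluster may need $(2+o(1))\sqrt{n/\log n}$ points to have a
center for each prime, and it never needs more (Theorem~\ref{thm-centers}).
Nevertheless, optimal centers vary much less than rankings. Even for all $k$
taken together, the largest possible number of outcomes has the order
$(n/\log n)^{2/3}$ (Theorem~\ref{thm-count}).

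\medskip
Section~\ref{sec-general} fixes the notation, and Section~\ref{sec-rank} treats
the rankings. The exceptional primes for global minima are bounded in
Section~\ref{sec-opt}, and the different outcomes are counted in
Section~\ref{sec-count}.

\section{Generalities}\label{sec-general}

\subsection{Dendrograms}

A {\em dendrogram} $D$ is a finite rooted tree with root $v_0$. Its leaves are
called {\em ends} and form the dataset $X$, with $n=\#X\ge2$. The other nodes
are called {\em vertices}. Each vertex $v$ has a set $\children(v)$ of at least
two children and a {\em level} $\ell(v)\in\mathbb{Z}$, which increases strictly
away from the root. Ends have level $\infty$. For a node $u$, let $C_u$ be the
set of ends below or equal to $u$, and put $n_u=\#C_u$. The level of the parent
of $u$ is denoted by $\lambda_u$, and $\lambda_{v_0}:=\ell(v_0)-1$. A
{\em star} is a vertex whose children are all ends.

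Let $\ell(x,y)$ be the level of the last common node on the paths from $v_0$ to
$x,y\in X$. For every prime $p$, the set $X$ embeds into a finite unramified
extension $K$ of $\mathbb{Q}_p$ in such a way that
$$
|x-y|_K=p^{-\ell(x,y)}.
$$
One can take $K=\mathbb{Q}_p$ if and only if no vertex has more than $p$
children (cf.\ \cite[\S2.4]{Brad-TCJ}). In particular, binary dendrograms occur
in every $\mathbb{Q}_p$. As in \cite[\S5]{Brad-class}, we keep $D$ and its
levels fixed and let $p$ vary.

\subsection{Exceptional primes}

It is convenient to replace $p$ by a real number $q>1$. We always write
$$
t=1/q,\qquad t^\infty=0,
$$
so that the distance between $x$ and $y$ is $t^{\ell(x,y)}$. All energies will
be polynomials in $t$ with integer coefficients, negative exponents being
allowed. The value {\em at $q$} of a polynomial is its value for $t=1/q$. We
write $f\prec g$ if the lowest non-zero coefficient of $g-f$ is positive, that
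is, if $f<g$ at all large $q$.

\begin{dfn}
An object defined by comparing finitely many polynomials at $q$ is the same for
all large $q$. We call this value {\em generic}. A prime $p$ is
{\em exceptional} for the object if its value at $p$ is not the generic one.
\end{dfn}

The following estimates are classical. Let $\|R\|$ denote the sum of the
absolute values of the coefficients of $R$.

\begin{lem}\label{lem-poly}
Let $R\succ0$ have integer coefficients, and let $-\nu$ be the sum of the
negative ones.
\begin{enumerate}
\item $R$ is positive at every $q>\max\{\nu,1\}$. If $\nu\ge2$ and the sum of
all coefficients is non-negative, then $R$ is also positive at $q=\nu$.
\item $R$ has at most one zero $q>\sqrt{\|R\|}$, counted with multiplicity.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that the lowest term of $R$ is constant. Then $R\ge1-\nu t$, and
the inequality is strict if the positive coefficients add up to at least $2$.
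This gives (1). For (2), note that $q^{\deg R}R(1/q)$ is an integer polynomial
in $q$. By Landau's inequality, the product of the absolute values of its zeros
outside the unit circle is at most the Euclidean norm of its coefficient
vector, hence at most $\|R\|$.
\end{proof}

We write $\pi(x)$ for the number of primes up to $x$, and use the prime number
theorem freely. All implied constants are absolute.

\section{Dependence of the ranking on the prime $p$}\label{sec-rank}

Put $m_u=n_u-1$. In \cite{Brad-class}, a vertex $v$ has the energy
$m_vt^{\ell(v)}$, so that splitting it saves
$$
\delta_v=m_vt^{\ell(v)}-\sum_{u\in\children(v)}m_ut^{\ell(u)}.
$$
The {\em $p$-ranking} is the ordering of the vertices, ties included, by the
values of $\delta_v$ at $p$. The verticial clustering algorithm
\cite[Alg.~4.6]{Brad-class} depends on $p$ only through this ranking. Since
$\sum_{u\in\children(v)}m_u\le m_v-1$, we have
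\begin{align}\label{deltabound}
\bigl(m_v-(m_v-1)t\bigr)\,t^{\ell(v)}\le\delta_v\le m_vt^{\ell(v)}.
\end{align}

\begin{exa}\label{exa-star}
Let $n\ge5$. Assume that the children of the root are two stars $v,w$ with
$n_v=2$, $n_w=n-2$ and $\ell(w)=\ell(v)+1$. Then
$\delta_v-\delta_w=(1-(n-3)t)\,t^{\ell(v)}$. Hence every prime $p\le n-3$ is
exceptional for the ranking.
\end{exa}

\begin{thm}\label{thm-rank}
Let $D$ be a dendrogram with $n$ ends.
\begin{enumerate}
\item Every prime which is exceptional for the ranking satisfies $p\le n-3$.
Equality is possible only for the dendrograms of Example~\ref{exa-star}.
\item For every $n\ge6$ there is a binary $D$ for which the primes $p\le n-4$
are all exceptional and have pairwise different rankings.
\end{enumerate}
Hence, for $n\ge6$, the largest possible number of exceptional primes is
$\pi(n-3)$. For binary dendrograms it is $\pi(n-4)$, and the largest possible
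number of rankings is $\pi(n-4)+1$.
\end{thm}

\begin{proof}
(1) Let $q\ge\max\{2,n-3\}$. Take vertices $v\neq w$ with $\ell(v)\le\ell(w)$,
and put $R=t^{-\ell(v)}(\delta_v-\delta_w)$.

If $w$ lies below $v$, then $m_w\le m_v-1$, and \eqref{deltabound} yields
$R\ge m_v-2(m_v-1)t>0$. Otherwise $C_v$ and $C_w$ are disjoint, so that
$m_v+m_w\le n-2$.

Assume that $\ell(v)=\ell(w)$. If $R$ is the zero polynomial, then $v$ and $w$
are always tied. If not, we may assume by symmetry that $R\succ0$. Negative
coefficients of $R$ then come only from the children of $v$. Thus
$\nu\le m_v-1\le n-4<q$, and $R>0$ by Lemma~\ref{lem-poly}.

Assume that $\ell(v)<\ell(w)$. Then $R\succ0$, and \eqref{deltabound} gives
$$
R\ge m_v-(m_v-1+m_w)t\ge m_v-1\ge0.
$$
Equality throughout forces $m_v=1$, $m_w=q=n-3$ and
$\delta_w=m_wt^{\ell(v)+1}$. In this case $v$ and $w$ are stars on consecutive
levels with $C_v\cup C_w=X$, which is Example~\ref{exa-star}.

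\smallskip
(2) Let $r=\lfloor(n-4)/2\rfloor$. For $0\le i\le r$ take a vertex $w_i$ at
level $2i$ with $n-2i$ ends. For $1\le i\le r$, the children of $w_{i-1}$ are
$w_i$ and a star $c_i$ with two ends at level $2i-1$. The children of $w_r$ are
an end and a vertex at level $2r+1$, below which the tree is continued in any
binary way.

Put $\theta_i=n-2i-2$, so that $m_{w_i}=\theta_i+1$. The numbers $\theta_i$
with $1\le i\le r$ run through $n-4,n-6,\dots$ down to $\theta_r\in\{2,3\}$.
For $R_i=t^{-2i}(\delta_{w_i}-\delta_{c_i})$ we find
\begin{align*}
R_i&=\theta_i+1-q-t-(\theta_i-1)t^2
=(1-t)(\theta_i-q)+(\theta_i-1)(t-t^2)\qquad(i<r),\\
R_r&=\theta_r+1-q-\theta_rt=(1-t)(\theta_r-q).
\end{align*}
So at an integer $q\ge2$ we have $R_i\ge0$ if and only if $q\le\theta_i$.

Let $p<p'$ be primes with $p\le n-4$. If $p$ is odd, then $p$ or $p+1$ is some
$\theta_i$, and $p\le\theta_i<p'$. If $p=2$ and $n$ is even, the same holds
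with $\theta_r=2$. If $p=2$ and $n$ is odd, then $R_r$ is positive at $2$ and
at no other prime. In each case the rankings at $p$ and $p'$ differ.
\end{proof}

\begin{rem}
The dendrogram of Example~\ref{exa-star} does not occur in $\mathbb{Q}_p$ for
$p=n-3$, as $w$ has $p+1$ children. So for data in $\mathbb{Q}_p$ the sharp
bound is $n-4$. Notice also that $c_i$ and $w_i$ are siblings. They become
available for splitting at the same moment, so the comparisons used in (2) are
ones which the algorithm actually has to make.
\end{rem}

Below the bound, exceptional and non-exceptional primes can be mixed. Indeed,
if $n$ is not prescribed, then finiteness is the only restriction.

\begin{thm}\label{thm-any}
For every finite set $P$ of primes there is a binary dendrogram for whose
ranking precisely the primes in $P$ are exceptional.
\end{thm}

\begin{proof}
If $P$ is empty, take $n=2$. Otherwise take, for each $p\in P$, a vertex $v$
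with children $v',v''$ and a vertex $w$ with children $w',w''$ according to the
table
$$
\begin{array}{c|cccccc}
u&v&w&v'&w'&w''&v''\\\hline
m_u&2p^2+2&2p^2+1&p^2+2p&p^2&p^2&(p-1)^2\\
\ell(u)&j&j&j+1&j+1&j+2&j+N
\end{array}
$$
where $j$ and $N$ depend on $p$ and are yet to be chosen. Complete all this to
a binary tree, in which the vertices $v,w$ for $p\in P$ have pairwise disjoint
sets of ends. Let $n$ be the number of ends, and choose $L$ with $2^L\ge2n$.
Regard each set $\{v,w,v',w',w''\}$ as a group, and every other vertex as a
group by itself. Going down from the root, assign the levels so that vertices
of different groups are at least $L$ levels apart. In particular, $N\ge L+2$.

Let $q\ge2$. By \eqref{deltabound} we have
$\frac12t^{\ell(u)}<\delta_u<nt^{\ell(u)}$ for all vertices $u$. Hence vertices
of different groups are ranked by their levels. The children of $v'$ and $w'$
lie at least $L$ levels below them, so within a group
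$$
\min\{\delta_v,\delta_w\}>p^2t^j\ge\delta_{v'}>p^2t^{j+1}\ge\delta_{w'}
>(p^2-\tfrac12)t^{j+1}>\delta_{w''}.
$$
The only remaining comparison is given by
$$
t^{-j}(\delta_v-\delta_w)=(1-pt)^2-(p-1)^2t^N.
$$
This is negative at $q=p$. At any other integer $q\ge2$ it is at least
$t^2-nt^{L+2}>0$.
\end{proof}

\section{Dependence of the global minima on the prime $p$}\label{sec-opt}

\subsection{Some definitions}

The energy which \cite{Brad-class} sets out to minimise is
$$
E_p(X,\mathscr{C},{\bf a})=\sum_{C\in\mathscr{C}}\sum_{x\in C}|x-a_C|_K,
$$
where $\mathscr{C}$ is a partition of $X$ into at most $k$ classes, and
$a_C\in C$. We first admit all partitions. The restricted ones of
\cite{Brad-class} are treated in Section~\ref{sec-vert}. Each datum then goes
to a nearest center, and the task is to minimise
$$
F_S=\sum_{x\in X}\min_{a\in S}t^{\ell(x,a)}
$$
over the sets $S\subseteq X$ with $\#S=k$, where $1\le k\le n$. Let $\Opt_k(q)$
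be the family of all minimisers at $q$, and $\Opt_k(\infty)$ its generic value.
A {\em center} of $C_u$ is a point $a\in C_u$ which minimises
$$
\epsilon_u(a)=\sum_{x\in C_u}t^{\ell(x,a)}.
$$
For the root we write $\epsilon(a)=F_{\{a\}}$.

\begin{exa}\label{exa-seven}
The sets
$$
X=\{0,\;p,\;p^2,\;p+p^2,\;1,\;1+p^3,\;1+p^4\}\subseteq\mathbb{Q}_p
$$
have the same binary dendrogram for all $p$. Each of the first four points has
the energy $3+2t+t^2$, whereas
$$
\epsilon(1)=\epsilon(1+p^4)=4+t^3+t^4,\qquad\epsilon(1+p^3)=4+2t^3.
$$
For $p\ge3$ the centers are the first four points. For $p=2$ they are $1$ and
$1+p^4$, because $\frac{67}{16}<\frac{17}{4}$. Thus
\cite[Thm.~5.4]{Brad-class} does not hold as stated. Neither does
\cite[Thm.~4.10]{Brad-class}, according to which a center is always found by
descending into a branch with the most ends.
\end{exa}

We call $q$ {\em $k$-critical} if $\Opt_k(q)$ contains two sets with different
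polynomials $F_S$. There are finitely many such $q$. By continuity, $\Opt_k$ is
constant on every interval which contains none of them.

For $a\in X$ and $j\in\mathbb{Z}$ let $N_j(a)=\#\{x\in X\mid\ell(x,a)>j\}$.
This number does not increase with $j$, and equals $1$ for large $j$. For
$a\in C_u$ we have $N_{\lambda_u}(a)=n_u$, and we define the {\em gain}
\begin{align}\label{gain}
g_{u,a}=n_ut^{\lambda_u}-\epsilon_u(a)=(1-t)\sum_{j\ge\lambda_u}N_j(a)t^j.
\end{align}
The second equality follows by expanding each $t^{\lambda_u}-t^{\ell(x,a)}$ as
a geometric sum. The centers of $C_u$ are its points of largest gain, and
\begin{align}\label{gainbound}
(1-t)\,n_ut^{\lambda_u}\le g_{u,a}\le n_ut^{\lambda_u}.
\end{align}
Further, $\|g_{u,a}\|<2n$. So by Lemma~\ref{lem-poly}(2), {\em a non-zero
difference of two gains has at most one zero $q>2\sqrt n$, and changes its sign
there}.

\subsection{Exchanging centers}

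The first lemma is a form of the exchange property of phylogenetic diversity,
which is due to Steel \cite{Steel}. We include the short proof.

\begin{lem}\label{lem-exchange}
Any two members of $\Opt_k(q)$ are joined by a chain in $\Opt_k(q)$ in which
each step replaces a single point.
\end{lem}

\begin{proof}
Telescoping along the paths from the root to the ends gives
$$
F_S=nt^{\ell(v_0)}-\sum_{u\neq v_0,\;C_u\cap S\neq\emptyset}
n_u\bigl(t^{\lambda_u}-t^{\ell(u)}\bigr),
$$
where all terms of the sum are positive. Let $S\neq S'$ be optimal. Choose
$a\in S\setminus S'$ and $b\in S'\setminus S$ with $\ell(a,b)$ maximal, and let
$U,U'$ arise from $S,S'$ by interchanging $a$ and $b$.

We claim that each $C_u$ meets at least as many of $U,U'$ as of $S,S'$. This is
clear if $C_u$ contains both or neither of $a,b$. By symmetry, assume that
$a\in C_u$ and $b\notin C_u$. Then $C_u$ meets $U'$. By maximality it contains
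no point of $S'\setminus S$, so if it meets $S'$, then it also meets $U$. This
proves the claim. Hence $F_U+F_{U'}\le F_S+F_{S'}$, and $U$ is optimal. As $U$
has one more point in common with $S'$ than $S$ has, induction finishes the
proof.
\end{proof}

\begin{lem}\label{lem-sibling}
Let $S\in\Opt_k(q)$, and let $u,z$ be siblings such that $S$ meets $C_z$ but
not $C_u$. Then $n_z\ge(1-t)n_u$. If $S$ has two points in $C_z$, then even
$tn_z\ge(1-t)n_u$.
\end{lem}

\begin{proof}
Move a point of $S$ from $C_z$ to $C_u$. The distance from $S$ of a point
outside $C_u\cup C_z$ does not change. For a point of $C_u$ it drops by at
least $(1-t)t^{\lambda_u}$. For a point of $C_z$ it rises by at most
$t^{\lambda_u}$, and by at most $t^{\lambda_u+1}$ if another point of $S$ stays
in $C_z$. By optimality, the total change is non-negative.
\end{proof}

A node is called {\em balanced} if it has a sibling with at least half as many
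ends.

\begin{lem}\label{lem-swap}
Assume that $T\cup\{a\}$ and $T\cup\{b\}$ belong to $\Opt_k(q)$, where
$\#T=k-1$, and that $F_{T\cup\{b\}}\prec F_{T\cup\{a\}}$. Let $u$ be the node
nearest to the root such that $C_u$ contains $a$ and misses $T\cup\{b\}$.
Define $w$ in the same way with $a$ and $b$ interchanged. Then:
\begin{enumerate}
\item $g_{u,a}\prec g_{w,b}$, and both have the same value at $q$.
\item At $q$, the points $a$ and $b$ are centers of $C_u$ and $C_w$,
respectively.
\item If $q\ge2$, then $u$ and $w$ are balanced.
\end{enumerate}
\end{lem}

\begin{proof}
The set $T\cup\{b\}$ meets $C_z$ for some sibling $z$ of $u$. So adjoining $a$
to it affects only the points of $C_u$, and lowers the energy by $g_{u,a}$. By
symmetry,
$$
F_{T\cup\{b\}}-g_{u,a}=F_{T\cup\{a,b\}}=F_{T\cup\{a\}}-g_{w,b},
$$
which gives (1). For $a'\in C_u$ we have
$F_{T\cup\{a'\}}-F_{T\cup\{a\}}=\epsilon_u(a')-\epsilon_u(a)$, and likewise for
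$w$. This gives (2). Finally, (3) follows from Lemma~\ref{lem-sibling}.
\end{proof}

By Lemma~\ref{lem-exchange}, the situation of Lemma~\ref{lem-swap} occurs at
every $k$-critical $q$. The next lemma shows that it requires a cluster of more
than $q$ points.

\begin{lem}\label{lem-large}
Assume that $g_{u,a}\prec g_{w,b}$, but $g_{u,a}\ge g_{w,b}$ at $q$. Then
$\lambda_w\le\lambda_u$ and $n_u>q$. If $\lambda_w=\lambda_u$, and $d$ is the
lowest exponent in $g_{w,b}-g_{u,a}$, then
$$
n_w\ge n_u\qquad\text{and}\qquad n_w\ge N_d(b)>N_d(a)>q.
$$
\end{lem}

\begin{proof}
Write $g_{u,a}=(1-t)\sum\alpha_jt^j$ and $g_{w,b}=(1-t)\sum\beta_jt^j$ as in
\eqref{gain}. The lowest exponent $d$ of the difference is the first index with
$\alpha_d\neq\beta_d$, and $\alpha_d<\beta_d$. This implies
$\lambda_w\le\lambda_u$, and $\beta_j\ge1$ for all $j\ge d$. Let
$N=N_{\max\{d,\lambda_u\}}(a)\le n_u$. Then $\alpha_j-\beta_j\le N-1$ for
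$j>d$, and $\alpha_j=\beta_j$ for large $j$. Hence, for some $J$,
$$
0\le\sum_{j\ge d}(\alpha_j-\beta_j)t^{j-d}\le-1+(N-1)(t+\dots+t^J).
$$
It follows that $N\ge2$ and $1<(N-1)/(q-1)$, that is, $N>q$. If
$\lambda_w=\lambda_u$, then $d\ge\lambda_u$, $N=N_d(a)$ and
$n_u=\alpha_{\lambda_u}\le\beta_{\lambda_u}=n_w$, which gives the rest.
\end{proof}

\subsection{Optimal centers}

\begin{thm}\label{thm-opt}
Let $D$ have $n$ ends, and let $1\le k\le n$. Every prime which is exceptional
for $\Opt_k$ satisfies
$$
p\le\frac{n-1-\max\{k,2\}}{2}.
$$
For all $n$ and $k$ there is a dendrogram for which all these primes are
exceptional.
\end{thm}

\begin{proof}
If $p$ is exceptional, then there is a $k$-critical $q\ge p$. Take the largest
one. By continuity, $\Opt_k(q)$ contains $\Opt_k(\infty)$, and it does so
properly because $q$ is critical. Lemma~\ref{lem-exchange} yields
$$
S=T\cup\{b\}\in\Opt_k(\infty),\qquad
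T\cup\{a\}\in\Opt_k(q)\setminus\Opt_k(\infty).
$$
Let $u,w$ be as in Lemma~\ref{lem-swap}. By Lemma~\ref{lem-large}, we have
$n_u\ge p+1$.

Let $z$ be a sibling of $u$ such that $S$ meets $C_z$. As $S$ is optimal for
all small $t$, Lemma~\ref{lem-sibling} shows that $n_z\ge n_u$ and that $S$ has
only one point in $C_z$. The other $k-1$ points of $S$ lie outside
$C_u\cup C_z$. Therefore
$$
n\ge2n_u+k-1\ge2p+k+1.
$$
If $k=1$, then $u$ and $w$ are siblings. So Lemma~\ref{lem-large} also gives
$n_w\ge p+2$, and $n\ge2p+3$. This proves the bound.

For sharpness, let $s-1$ be the integer part of the bound. We may assume that
$s\ge3$. If $k=1$, attach to a root at level $0$ a star with $s+1$ ends at
level $1$, a star with $s$ ends at level $2$, and $n-2s-1\le1$ further ends.
The generic centers are the points of the first star. Passing to the second
star changes the energy by
\begin{align}\label{change}
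1-st+(s-1)t^2=(1-t)\bigl(1-(s-1)t\bigr).
\end{align}
If $k\ge2$, attach to a root at level $0$ a vertex at level $1$ and $k-1$ ends.
Let the children of this vertex be two stars at level $2$, with $s$ and
$n-k+1-s\ge s$ ends. A generic minimiser consists of the $k-1$ ends and a point
of the second star. Replacing one of these ends by a point of the first star
again changes the energy by \eqref{change}.

The polynomial \eqref{change} is generically positive, but not positive at any
$p\le s-1$. So these primes are exceptional.
\end{proof}

\begin{rem}
By \eqref{gain}, the generic centers of $X$ are the points for which the
sequence $(N_j(a))_j$ is lexicographically largest. These are the points found
by the descent in \cite[Alg.~4.9]{Brad-class}. That algorithm is therefore
correct for $p>(n-3)/2$, and Example~\ref{exa-seven} has the least possible
size.
\end{rem}

\subsection{Optimal clusterings}\label{sec-vert}

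A {\em cluster} in the sense of \cite{Brad-class} is a singleton, or the union
of the sets $C_u$ for two or more children $u$ of one vertex. A
{\em clustering} is a partition of $X$ into clusters. It is {\em verticial} if
all its clusters have the form $C_u$.

\begin{thm}\label{thm-vert}
Admit either all clusterings with at most $k$ clusters, or all verticial ones
with at most $k$ clusters. Then the set of admissible pairs
$(\mathscr{C},{\bf a})$ which minimise $E_p$ is the same for all $p>n-3$. In
the verticial case with $k=n-1$, all primes $p\le n-3$ can be exceptional.
\end{thm}

\begin{proof}
Let $F^*$ be the energy of a generic minimiser, and $r$ its number of clusters.
The coefficients of $F^*$ are non-negative and add up to $n-r$. Let
$F\neq F^*$ be the energy of another admissible pair. We have to show that
$R=F-F^*\succ0$ is positive at $p\ge n-2$. Since $\nu\le n-r$, this follows
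from Lemma~\ref{lem-poly} if $r\ge3$.

Let $r\le2$. We claim that no admissible clustering has more than $r$ clusters.
Indeed, from any cluster other than a singleton one can split off one of its
constituents $C_u$ which does not contain the center. This lowers the energy at
every $q$, and settles the case of all clusterings. A verticial clustering with
$r\le2$ is $\{X\}$ or is given by the children of the root. Any verticial
clustering with more clusters refines it, and has lower energy at every $q$ if
the old centers are kept. This proves the claim.

For $r=2$, the coefficients of $R$ thus have a non-negative sum, and
$\nu\le n-2\le p$. So Lemma~\ref{lem-poly} applies again. For $r=1$, the
assertion follows from Theorem~\ref{thm-opt} with $k=1$.

Finally, take Example~\ref{exa-star} with $k=n-1$. Either $v$ or $w$ can be
split, but not both. The resulting energies are $(n-3)t^{\ell(v)+1}$ and
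$t^{\ell(v)}$. So splitting $w$ is optimal precisely for $p\le n-3$.
\end{proof}

\begin{rem}
If $K$ has ramification degree $e$, and levels count powers of a uniformiser,
then $q=p^{1/e}$. The proofs above show that the ranking is generic at every
real $q>\max\{2,n-3\}$, and that every critical value is less than $n/2$. So
the ranking is generic for $p>\max\{2,n-3\}^e$, and all $\Opt_k$ are generic
for $p\ge(n/2)^e$.
\end{rem}

\section{The number of different outcomes}\label{sec-count}

By Theorem~\ref{thm-rank}, each exceptional prime can have a ranking of its
own. Optimal centers cannot change so often, because each change needs a large
cluster, and there is only limited room for these.

\subsection{Cluster centers}

\begin{lem}\label{lem-packing}
Let $a_1,\dots,a_r\in C_u$ satisfy $g_{u,a_1}\prec\dots\prec g_{u,a_r}$, and
assume that $a_i$ is a center of $C_u$ at some $q_i>2\sqrt n$. Then
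$$
q_1+\dots+q_{r-1}\le n_u.
$$
\end{lem}

\begin{proof}
The difference $g_{u,a_{i+1}}-g_{u,a_i}$ is non-positive at $q_i$, non-negative
at $q_{i+1}$, and positive at large $q$. It has only one zero beyond
$2\sqrt n$, where it changes its sign. Hence $q_i\le q_{i+1}$. Let $d_i$ be its
lowest exponent. By Lemma~\ref{lem-large},
\begin{align}\label{twolarge}
N_{d_i}(a_{i+1})>N_{d_i}(a_i)>q_i.
\end{align}
Put $h_i=\max\{d_{i-1},d_i\}$ for $1<i<r$, and $h_r=d_{r-1}$. By
\eqref{twolarge}, the disk
$$
B_i=\{x\in X\mid\ell(x,a_i)>h_i\}\subseteq C_u\qquad(2\le i\le r)
$$
has more than $q_{i-1}$ points.

The sequences $(N_h(a_i))_h$ increase lexicographically with $i$. So for $i<j$,
the sequences of $a_i$ and $a_j$ first differ at the index
$\min\{d_i,\dots,d_{j-1}\}$. Consequently, for any $j\neq i$ they differ at
some index $h\le h_i$. On the other hand, every $x\in B_i$ has
$N_h(x)=N_h(a_i)$ for all $h\le h_i$. Thus $B_i$ contains no $a_j$ with
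$j\neq i$. As two disks are nested or disjoint, the $B_i$ are pairwise
disjoint, and the assertion follows.
\end{proof}

In the opposite direction, a center can be made to pass through prescribed
branches at prescribed values of $q$.

\begin{lem}\label{lem-comb}
Let $1=b_0<b_1<\dots<b_s$ be integers. Let $Y_1,\dots,Y_s$ be dendrograms with
$W$ ends each, or single points if $W=1$. Then there is a dendrogram whose
$s(W+b_s)$ ends form disjoint sets $X_1,\dots,X_s$ with the following
properties. The set $X_i$ contains a copy of $Y_i$ with shifted levels. For
every prime $p$ with $b_{i-1}<p<b_i$, all centers lie in $X_i$, and if $W\ge2$
they are precisely the centers of $Y_i$.
\end{lem}

\begin{proof}
The polynomials
$$
f_i=b_it^{s-i+2}+\sum_{j=i}^{s-1}
\bigl((b_{j+1}-b_j-1)t^{s-j+1}+t^{s-j}\bigr)\qquad(1\le i\le s)
$$
have positive exponents and non-negative coefficients adding up to $b_s$.
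Moreover,
$$
f_i-f_{i+1}=t^{s-i}(1-t)(1-b_it).
$$
So $f_i$ is strictly smaller than all other $f_j$ for $b_{i-1}<q<b_i$.

For each $i$ form a path which has, for every non-zero term $ct^j$ of $f_i$, a
vertex at level $j$ with $c$ ends attached. Hang $Y_i$ from its last vertex,
with all levels shifted beyond a large number $L$. Let $X_i$ be the resulting
set of $W+b_s$ ends. If $s>1$, join the $s$ paths by a root at level $0$. For
$a\in Y_i$ we obtain
$$
\epsilon(a)=(s-1)(W+b_s)+f_i+\sum_{y\in Y_i}t^{\ell(y,a)},
$$
and the last sum is at most $Wt^L$. If $x\in X_i\setminus Y_i$, then
$\ell(x,y)\le\ell(a,y)$ for all $y\neq x,a$, with strict inequality for
$y\in Y_i$. Hence $\epsilon(x)\ge\epsilon(a)$, strictly so if $W\ge2$. As there
are only finitely many primes below $b_s$, any sufficiently large $L$ will do.
\end{proof}

\begin{thm}\label{thm-centers}
Let $\tau(D)$ be the least size of a subset of $X$ which contains a center of
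$X$ for every prime. The maximum of $\tau(D)$ over all dendrograms with at most
$n$ ends is
$$
(2+o(1))\sqrt{\frac{n}{\log n}}.
$$
\end{thm}

\begin{proof}
Let $D$ have $n$ ends. Choose a center for each prime $p>2\sqrt n$, taking the
same point whenever the polynomials $\epsilon(a)$ coincide. Suppose that $r$
points are chosen. By Lemma~\ref{lem-packing}, there are $r-1$ distinct primes
whose sum is at most $n$. The sum of the first $r$ primes is asymptotic to
$\frac12r^2\log r$, so that $r\le(2+o(1))\sqrt{n/\log n}$. The remaining primes
need at most $\pi(2\sqrt n)=O(\sqrt n/\log n)$ further points. This proves the
upper bound.

For the lower bound, we apply Lemma~\ref{lem-comb} twice. Let $Q$ be large and
$W=\lfloor Q^{3/2}\rfloor$. Cut the odd primes up to $Q$ into blocks of
consecutive primes, starting from the top: if $p$ is the largest prime not yet
used, the next block takes $\lfloor W/(p+2)\rfloor$ primes, or all remaining
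ones if there are fewer. Number the blocks $P_1,\dots,P_B$ in increasing order,
and put $s_j=\#P_j$ and $p_j=\max P_j$.

Apply the lemma to single points and the numbers $p+1$ with $p\in P_j$. This
gives a dendrogram with $s_j(p_j+2)\le W$ ends, in which the primes of $P_j$
have pairwise disjoint sets of centers. If it has fewer than $W$ ends, attach
the missing ones to a new root above the old one. This does not alter the
centers. Call the result $Y_j$. Now apply the lemma to $Y_1,\dots,Y_B$ and
$b_j=p_j+1$. We obtain a dendrogram $D$ with at most $B(W+Q+1)$ ends, in which
all odd primes up to $Q$ have pairwise disjoint sets of centers. Thus
$\tau(D)\ge\pi(Q)-1$.

It remains to count the ends. We have $s_j\le\min\{p_j,W/p_j\}\le Q^{3/4}$, and
the differences $p_j-\min P_j$ add up to at most $Q$. Also,
$s_j(p_j+2)\ge W-Q-2$ for $j>1$. Hence
$$
(B-1)(W-Q-2)\le\sum_js_j(p_j+2)\le\sum_{p\le Q}(p+2)+Q^{7/4}
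=(1+o(1))\frac{Q^2}{2\log Q}.
$$
So $D$ has at most $(1+o(1))Q^2/(2\log Q)$ ends. Fix $0<\eta<1$ and take
$Q=(1-\eta)\sqrt{n\log n}$. For large $n$ there are then at most $n$ ends,
while $\pi(Q)\sim2(1-\eta)\sqrt{n/\log n}$.
\end{proof}

\subsection{Any number of centers}

The {\em outcome} at $p$ is the whole sequence $(\Opt_1(p),\dots,\Opt_n(p))$.
We will use the upper bound sieve in the following form
\cite[Thm.~3.11]{HR}: uniformly in even $d\ge2$,
\begin{align}\label{sieve}
\#\{p\le x\mid p+d\text{ is prime}\}\ll
\frac{d}{\varphi(d)}\cdot\frac{x}{(\log x)^2}.
\end{align}

\begin{thm}\label{thm-count}
As $p$ runs through all primes, a dendrogram with at most $n$ ends has
$$
O\bigl((n/\log n)^{2/3}\bigr)
$$
different outcomes. This order of magnitude is attained by binary dendrograms.
\end{thm}

\begin{proof}[Proof of the upper bound]
Let $D$ have $n$ ends, with $n$ large. We first note that for any $y>0$,
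\begin{align}\label{balanced}
\#\{u\mid u\text{ is balanced and }n_u\ge y\}\le4n/y.
\end{align}
Indeed, the nodes with at least $y/2$ ends form a rooted tree with at most
$2n/y$ leaves. Each $u$ counted in \eqref{balanced} has a sibling in this tree.
And in a rooted tree with $m$ leaves, fewer than $2m$ nodes have a sibling.

Put $Q=n^{2/3}(\log n)^{1/3}>2\sqrt n$. Let $q>Q$ be $k$-critical for some $k$,
and take $u,w,a,b$ as in Lemma~\ref{lem-swap}. By Lemma~\ref{lem-large}, we
have $n_u>Q$ and $\lambda_w\le\lambda_u$. By \eqref{balanced}, there are at
most $4n/Q$ possibilities for $u$.

\smallskip\noindent
{\em Case 1: $\lambda_w<\lambda_u$.} The two gains agree at $q$, so
\eqref{gainbound} yields
$$
(1-t)\,q^{\lambda_u-\lambda_w}\le\frac{n_u}{n_w}
\le\frac{q^{\lambda_u-\lambda_w}}{1-t}.
$$
As $q(q-1)>n$, we must have $\lambda_u-\lambda_w=1$, and then
$q-1\le n_u/n_w\le q+2$. So $q$ is within distance $2$ of a number $n_u/c$,
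where $c\le2n/Q$ is a positive integer. There are at most $8(n/Q)^2$ such
numbers.

\smallskip\noindent
{\em Case 2: $\lambda_w=\lambda_u$.} Fix $u$. Since $a$ is a center of $C_u$ at
$q$, Lemma~\ref{lem-packing} leaves at most $1+n_u/Q\le2n_u/Q$ possibilities
for the polynomial $g=g_{u,a}$. Since $w$ is balanced and $n_w\ge n_u$, there
are at most $4n/n_u$ possibilities for $w$. Given $g$ and $w$, consider
$$
I=\{q'>Q\mid g\ge g_{w,b'}\text{ at $q'$ for all }b'\in C_w\}.
$$
Each of these inequalities defines an interval, because a non-zero difference
of gains has at most one zero beyond $Q$. So $I$ is an interval. It contains
$q$, as $b$ is a center of $C_w$ at $q$. And $q$ is an endpoint of $I$, as
$g-g_{w,b}$ changes its sign there. Hence the number of critical values in this
case is at most
$$
\sum_u\frac{2n_u}{Q}\cdot\frac{4n}{n_u}\cdot2\le64\,(n/Q)^2.
$$

Thus the critical values beyond $Q$, for all $k$ together, are covered by
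$O((n/Q)^2)$ intervals of length $4$. Consecutive primes $p<p'$ can have
different outcomes only if $[p,p']$ contains a critical value, and an interval
of length $4$ meets at most six such $[p,p']$. So the number of outcomes is at
most
$$
\pi(Q)+1+O\bigl((n/Q)^2\bigr)=O\bigl((n/\log n)^{2/3}\bigr),
$$
as asserted.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $s$ be large, let $h\ge4$ be the even integer with
$\log s\le h<\log s+2$, and put $M=2h(s^2+1)$. Take $2s$ vertices
$z\in\{v_1,\dots,v_s,w_1,\dots,w_s\}$ at level $0$, with parameters
$$
(M_z,\gamma_z)=
\begin{cases}
(M,\;hi),&z=v_i,\\
(M+1,\;h(sj+1)),&z=w_j.
\end{cases}
$$
Notice that $\gamma_z\le M_z/2$. Each $z$ has two isomorphic children at level
$1$, called its {\em halves}. Each half has two children, with $\gamma_z$ and
$M_z-\gamma_z$ ends. The total number of ends is $n'=2s(2M+1)$. Choose $L$ with
$2^{L-1}>n'$, and complete the tree to a binary dendrogram, using levels
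$\le-L$ above the vertices $z$ and levels $\ge L$ below the halves.

Let $p\ge3$, $2s\le k\le4s$ and $S\in\Opt_k(p)$. Then $S$ meets every $C_z$,
because a set which does so has energy at most $n'$, and any other has energy
at least $p^L$. Further, no half contains two points of $S$. Otherwise some
half would contain none, and moving one of the two points there would lower the
energy by at least $(1-t)M-t(M+1)>0$.

A center of a half of $z$ has, within this half, the energy
$$
\epsilon^*_z=\gamma_zt+\eta_z,\qquad0\le\eta_z\le n't^L<t.
$$
So $C_z$ contributes $M_z+\epsilon^*_z$ to $F_S$ if it contains one point of
$S$, and $2\epsilon^*_z$ if it contains two. The sets of $k-2s$ vertices $z$
which receive two points in some optimal $S$ are therefore exactly those which
maximise the sum of the numbers $G_z=M_z-\epsilon^*_z$. It follows that the
outcome at $p$ determines the ordering of the $G_z$. Namely, $G_z>G_{z'}$ if
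and only if no optimal set with $2s\le k\le4s$ has two points in $C_{z'}$ and
only one in $C_z$. Now
$$
G_{w_j}-G_{v_i}=t\bigl(p-h(sj+1-i)\bigr)+\eta_{v_i}-\eta_{w_j}.
$$
As no multiple of $h$ is prime, this has the sign of $p-h(sj+1-i)$. The numbers
$sj+1-i$ run through $1,\dots,s^2$. Hence odd primes in different intervals
$(h(m-1),hm)$ with $1\le m\le s^2$ have different outcomes.

Let $c_m$ be the number of odd primes in the $m$-th interval, and $x=hs^2$.
From \eqref{sieve} and the standard estimate
$\sum_{d\le h}d/\varphi(d)\ll h$ we obtain
$$
\sum_mc_m^2\ll\pi(x)+\frac{hx}{(\log x)^2}\ll\frac{x}{\log x}.
$$
By the Cauchy--Schwarz inequality, the number of $m$ with $c_m>0$ is at least
$$
\frac{(\pi(x)-1)^2}{\sum_mc_m^2}\gg\frac{x}{\log x}\gg s^2.
$$
Since $n'\ll s^3\log s$, we can choose $s\gg(n/\log n)^{1/3}$ with $n'\le n$.
\end{proof}

\section{Conclusion}

For $n$ data, the ranking in Bradley's method and the globally optimal
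clusterings no longer depend on the prime once $p>n-3$. For optimal sets of
centers, and in particular for the center of a single cluster, $p>(n-3)/2$ is
enough. The bounds for rankings, verticial clusterings and centers cannot be
lowered. Below them, the ranking can change at every prime, whereas the numbers
of outcomes and of necessary cluster centers grow in the worst case like the
powers $2/3$ and $1/2$ of $n/\log n$. Two questions are left open. One is
whether Theorem~\ref{thm-vert} is sharp when non-verticial clusterings are
admitted. The other is the largest number of different families $\Opt_k(p)$ for
a single $k\ge2$, for which Theorem~\ref{thm-count} gives only an upper bound.

\end{document}
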